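# Approximating the Split Closure for Stable Set, Packing and Covering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Ventura derived *strengthened clique-family* inequalities for the stable set polytope by mixed-integer rounding, and asked how to separate them. We show that level $r$ of the Lasserre hierarchy implies all those whose rounded right-hand side is below $r$. It also implies every split cut of the clique relaxation up to a factor $1+1/r$. We then treat arbitrary 0-1 packing and covering programs with non-negative coefficients. For fixed $t$ and $\epsilon$, we compute in polynomial time a valid bound which, up to a factor $1+\epsilon$, is at least as strong as $t$ rounds of all split cuts. Such schemes were known for Chvátal-Gomory cuts. If learning parity with low noise is hard, no scheme of this kind for stable sets is polynomial in $1/\epsilon$. We also disprove the Letchford-Ventura conjecture on knits.

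**Keywords:** stable set problem; split cuts; approximation schemes; polyhedral combinatorics

## 1 Introduction

For a simple graph $G=(V,E)$, let STAB$(G)$ be the convex hull of the incidence vectors of its stable sets. Let QSTAB$(G)$ be the relaxation defined by the clique and non-negativity inequalities. When $G$ is quasi-line, the gap between the two is closed by Oriolo's *clique-family* inequalities [14, 27]. Letchford and Ventura [23] showed that these are dominated by mixed-integer rounding (MIR) cuts, which they called *strengthened clique-family* (SCF) inequalities.

Their first open question asks for a separation algorithm. There are two obstacles: a graph can have exponentially many maximal cliques, and separating MIR cuts is NP-hard even for explicit systems [7]. For clique inequalities, the classical remedy is to use a tractable convex set lying between STAB$(G)$ and QSTAB$(G)$ [19]. We study how far this remedy extends to MIR cuts, or equivalently split cuts. Our results are as follows.

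- For fixed $r$, a semidefinite relaxation of polynomial size implies all SCF inequalities with rounded right-hand side below $r$ (Theorem 1). It implies all split cuts of QSTAB$(G)$ up to a factor $1+1/r$, and higher levels handle any fixed number of rounds (Theorem 2).
- For explicit 0-1 packing programs, a linear formulation of polynomial size is as strong as any fixed number of rounds of split cuts, up to any fixed factor $1+\epsilon$ (Theorem 3).
- For explicit 0-1 covering programs, a polynomial-time cutting-plane algorithm has the same guarantee (Theorem 4).
- Under a standard cryptographic assumption, the error cannot be removed in polynomial time, even for the simplest clique-family inequalities (Theorem 5).

Theorems 2 to 4 also cover cuts obtained from a fixed number of simultaneous splits or aggregated rows. The guarantees are one-sided: our bounds are valid for the integer program, and may be much stronger than the closure bound. The running times are far from practical.

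Section 2 recalls earlier work. The approximation schemes are in Section 3, the negative results in Section 4, and some open questions in Section 5.

We write $N=\{1,\dots,n\}$ and $x(S)=\sum_{j\in S}x_j$, and $P_I$ for the convex hull of the 0-1 points of $P$. The point obtained from $x$ by multiplying all coordinates outside $A$ by $\rho$ is denoted by $x^{A,\rho}$.

## 2 Literature Review

### 2.1 Clique-family inequalities

Take $p$ maximal cliques, with repetitions allowed, and an integer $q$ that does not divide $p$, with $2\le q<p/2$. Let $\mu_v$ count the cliques containing $v$. Let $\phi$ and $\phi_v$ be the fractional parts of $p/q$ and $\mu_v/q$, and put $k=\lfloor p/q\rfloor$. After scaling, the SCF inequality of [23] reads

$$g^Tx\le k,\qquad\text{where } g_v=\lfloor \mu_v/q\rfloor+\frac{\max\{0,\phi_v-\phi\}}{1-\phi}. \tag{1}$$

We call $k$ its *order*. It is valid for STAB$(G)$, and dominates the inequalities in [27, 28].

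For $q=2$, Oriolo's inequality is $x(W)\le (p-1)/2$, where $W$ is the set of vertices lying in at least two of the cliques. We call this a *blossom* inequality.

A graph is a *knit* if its vertices can be partitioned into two circular interval graphs, so that the neighbours of each vertex in the other part form an interval. It is conjectured in [23] that clique, SCF and non-negativity inequalities describe STAB$(G)$ for knits.

### 2.2 Separation and the Lasserre hierarchy

Optimising over QSTAB$(G)$ is NP-hard, even within a constant factor [24]. Since $g_v\le\mu_v/q$ and $k\ge2$, every point of $\frac23$QSTAB$(G)$ satisfies (1). Optimising over the clique and SCF inequalities is therefore NP-hard too, and one must look for a larger class of valid inequalities. Tractable larger classes are known for clique inequalities [19] and web inequalities [17].

We use the hierarchy of Lasserre [22]. Regard polynomials in $x$ as functions on the stable sets of $G$, and let $\mathcal F_r$ be the span of the monomials of degree at most $r$. Then LAS$_r(G)$ consists of the vectors $(\mathcal E[x_v])_{v\in V}$, where $\mathcal E$ is a linear functional on $\mathcal F_{2r}$ with $\mathcal E[1]=1$ and $\mathcal E[f^2]\ge0$ for all $f\in\mathcal F_r$.

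For a clique $C$, the function $1-x(C)$ equals its own square. Hence

$$\mathrm{STAB}(G)\subseteq \mathrm{LAS}_r(G)\subseteq\mathrm{QSTAB}(G)\qquad(r\ge1).$$

For fixed $r$, one can optimise and separate over LAS$_r(G)$ to any given precision in polynomial time, by the ellipsoid method [19].

### 2.3 Closures and their approximation

Split cuts were introduced in [10], and give the same closure as MIR cuts [26]. They include the Chvátal-Gomory (CG) cuts. Two related families are the *lattice cuts* of [11] and the *aggregation cuts* of [6]. For suitably preprocessed packing and covering programs, the LP relaxation approximates the aggregation and split closures within constant factors [5, 6].

Approximation schemes are known for CG cuts. Bienstock and Zuckerberg [4] gave one for set covering problems, and a simpler construction appears in [16]. Mastrolilli [25] treated set covering and packing problems by sums of squares. Recently, Eisenbrand *et al.* [13] obtained linear formulations for packing problems.

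A CG cut with a large right-hand side is nearly implied by the LP relaxation, so only cuts with small integer coefficients matter. This is false for split cuts. Indeed, no fixed number of CG rounds gives an approximation scheme for the split closure (Example 1).

Finally, we need Khinchine's flatness theorem (see [20]). For each $d$, there is a constant $\kappa_d\ge1$ such that a compact convex subset of $\mathbb R^d$ contains an integer point whenever its width along every non-zero integer vector is at least $\kappa_d$. We take $\kappa_1=1$.

## 3 Approximation Schemes

### 3.1 The violation of a cut

A non-empty compact convex set $P\subseteq[0,1]^n$ is a *packing set* if it is closed under decreasing coordinates within the cube. It is a *covering set* if it is closed under increasing them. A *$d$-cut* for $P$ is an inequality that is valid for a set of one of the forms

$$\{x\in P:\ \Pi x\in\mathbb Z^d\}, \tag{2}$$

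$$\{x\in\{0,1\}^n:\ Bx\le c\}. \tag{3}$$

Here $\Pi\in\mathbb Z^{d\times n}$, and $Bx\le c$ is any system of $d$ inequalities valid for $P$. These are the lattice cuts and aggregation cuts, respectively. Every split cut is a 1-cut.

Let $\mathcal C_d(P)$ be the set of points in the cube satisfying all $d$-cuts, and let $\mathcal C_d^t$ denote $t$ applications of this operator. It preserves the set of 0-1 points. We put $\Delta=\kappa_1+\dots+\kappa_d$, so that $\Delta=1$ for split cuts.

**Lemma 1** *If $P$ is a packing set, then $\mathcal C_d(P)$ is defined within the cube by the $d$-cuts $w^Tx\le\beta$ with $w\ge0$, and is a packing set. The same holds for covering sets, with cuts $w^Tx\ge\beta$.*

PROOF. Let $w^Tx\le\beta$ be valid for a set $T$ of the form (2) or (3), and let $J=\{j:w_j<0\}$. Define $T'$ by replacing the columns of $\Pi$ or $B$ in $J$ with zeros. In case (3), the new system is still valid for $P$, because $P$ is a packing set.

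Setting the coordinates in $J$ to zero maps $T'$ into $T$. Thus $\sum_{j\notin J}w_jx_j\le\beta$ is valid for $T'$, and it dominates the given cut. For covering sets, complement all variables. □

All our schemes rest on the next lemma. It says that only the *fractional* coordinates of a point contribute to the violation of a cut.

**Lemma 2** *Let $P$ be a packing set, and $w^Tx\le\beta$ a $d$-cut with $w\ge0$. Let $x\in P$ and $\delta\ge0$ be such that $w_j\le\delta$ whenever $0<x_j<1$. Then $w^Tx\le\beta+\Delta\delta$. For a covering set and a $d$-cut $w^Tx\ge\beta$, the conclusion is $w^Tx\ge\beta-\Delta\delta$.*

PROOF. By complementation, we need only consider packing sets. Let $F=\{j:0<x_j<1\}$.

Suppose the cut comes from (3). Replacing the negative entries of $B$ with zeros keeps the system valid for $P$ and shrinks the set (3), so we may assume $B\ge0$. Maximise $w^Ty$ over the points of the cube that satisfy $By\le c$ and agree with $x$ outside $F$. An optimal vertex has at most $d$ fractional coordinates. Rounding them down shows that $w^Tx\le\beta+d\delta\le\beta+\Delta\delta$.

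Suppose the cut comes from (2). It suffices to make $\Pi x$ integral by decreasing coordinates in $F$ by a total of at most $\Delta$. We use induction on $d$, the case $d=0$ being trivial. For a non-zero $h\in\mathbb Z^d$, let $F_h=\{j\in F:(h^T\Pi)_j\ne0\}$.

First assume that $x(F_h)\ge\kappa_d$ for every such $h$. Consider the convex set of points $\Pi(x-u)$, where $0\le u\le x$, $u$ is supported on $F$, and $u(N)\le\kappa_d$. Given $h$, take such a $u$ supported on $F_h$ with $u(N)=\kappa_d$. Split it into two vectors according to the signs of $h^T\Pi$. These show that the width along $h$ is at least $\sum_j|(h^T\Pi)_j|u_j\ge\kappa_d$. The set therefore contains an integer point.

Otherwise, $x(F_h)<\kappa_d$ for some primitive $h$. Set the coordinates in $F_h$ to zero. The row $h^T\Pi$ now takes an integer value, and vanishes on all remaining fractional coordinates. Extend $h^T$ to a unimodular matrix $U$, and apply induction to the other $d-1$ rows of $U\Pi$. □

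### 3.2 The stable set polytope

The following is a version of the decomposition theorem of Karlin, Mathieu and Nguyen [21], who used it to condition on the valuable items of a knapsack problem. For disjoint $A,Z\subseteq V$, the *class* $(A,Z)$ consists of the stable sets that contain $A$ and avoid $Z$.

**Lemma 3** *Partition the stable sets of $G$ into classes. Suppose that, for each class $(A,Z)$, every stable set $S$ with $A\subseteq S\subseteq A\cup Z$ has $|S|\le k$. Then, for $r\ge1$, every point of LAS$_{r+k}(G)$ is a convex combination of points of LAS$_r(G)$, each equal to 1 on $A$ and 0 on $Z$ for some class.*

PROOF. The indicator of a class is $I=\prod_{v\in A}x_v\prod_{v\in Z}(1-x_v)$. Expanding it shows that $I\in\mathcal F_k$. Let $\mathcal E$ be a functional of level $r+k$. Since $I^2=I$, we have $\mathcal E[I]\ge0$.

If $\mathcal E[I]=0$, then $\mathcal E[Ix_v]=0$ for all $v$, by the Cauchy-Schwarz inequality. Otherwise, $f\mapsto\mathcal E[If]/\mathcal E[I]$ is a functional of level $r$, because $\mathcal E[If^2]=\mathcal E[(If)^2]\ge0$ for $f\in\mathcal F_r$. It has the required values on $A$ and $Z$. The result follows, since the indicators sum to 1. □

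Our first theorem places no bound on $p$, on $q$, or on the sizes of the cliques.

**Theorem 1** *For every graph $G$, every SCF inequality of order $k$ is valid for LAS$_{k+1}(G)$.*

PROOF. Put $\pi_v=\lceil g_v\rceil$. We have $(1-\phi)g_v+\phi\pi_v\le\mu_v/q$, with equality when $\phi_v>\phi$. Summing the clique inequalities therefore gives

$$(1-\phi)(g^Tx-k)+\phi\,(\pi^Tx-k-1)\le0\qquad\text{for } x\in\mathrm{QSTAB}(G). \tag{4}$$

We partition the stable sets by a branching tree with root $(\emptyset,\emptyset)$. At a node $(A,Z)$, put
$$a=k-g(A)\ge0,\qquad b=k+1-\pi(A).$$
Let $W$ be the set of vertices outside $A\cup Z$ that have $g_v>0$ and no neighbour in $A$. The node is a leaf if $bg_v\le a\pi_v$ for all $v\in W$. Otherwise, we branch on a vertex of $W$ with the largest ratio $g_v/\pi_v$, adding it either to $A$ or to $Z$.

Consider a leaf, and a point $x\in\mathrm{QSTAB}(G)$ that is 1 on $A$ and 0 on $Z$. If $x$ violates (1), then $\sum_Wg_vx_v>a$, and (4) gives $\sum_W\pi_vx_v<b$. Hence $b>0$ and
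$$ab<b\sum_{v\in W}g_vx_v\le a\sum_{v\in W}\pi_vx_v\le ab,$$
a contradiction.

It remains to verify that Lemma 3 applies to the leaves. This is trivial if the root is a leaf. Otherwise, let $(A,Z)$ be the parent of a leaf, with branching vertex $v$. Then $bg_v>a\pi_v$, so $b>0$. The ratios do not increase along a path of the tree, and so $bg_u>a\pi_u$ for all $u\in Z\cup\{v\}$.

Let $T\subseteq Z\cup\{v\}$ be such that $A\cup T$ is stable. If $T\neq\emptyset$, then $a\pi(T)<bg(T)\le ab$. Thus $\pi(T)<b$, which also holds for $T=\emptyset$. It follows that $|A\cup T|\le\pi(A\cup T)\le k$. □

We now turn to arbitrary cuts and several rounds.

**Theorem 2** *For every graph $G$ and all integers $d\ge1$ and $k,t\ge0$,*
$$\mathrm{LAS}_{tk+1}(G)\subseteq\Big(1+\frac{\Delta}{k+1}\Big)^{t}\,\mathcal C_d^t\big(\mathrm{QSTAB}(G)\big).$$
*In particular, LAS$_r(G)$ lies in $1+1/r$ times the split closure of QSTAB$(G)$.*

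PROOF. Write $Q_t=\mathcal C^t_d(\mathrm{QSTAB}(G))$ and $\rho_t=(1+\Delta/(k+1))^{-t}$. Let $A(x)=\{v:x_v=1\}$. We show by induction that $x^{A(x),\rho_t}\in Q_t$ for all $x\in\mathrm{LAS}_{tk+1}(G)$. This suffices, since $Q_t$ is a packing set. The case $t=0$ is clear.

Let $w^Ty\le\beta$ be a $d$-cut for $Q_{t-1}$ with $w\ge0$. The set $A=A(x)$ is stable, so $\beta'=\beta-w(A)\ge0$. Put
$$L=\{v:\ 0<x_v<1,\ w_v>\beta'/(k+1)\}.$$
No vertex of $L$ has a neighbour in $A$. Since the cut is valid for all stable sets, a stable subset of $L$ has at most $k$ vertices. By Lemma 3, $x$ is a convex combination of points $z\in\mathrm{LAS}_{(t-1)k+1}(G)$ that are integral on $L$. These points agree with $x$ wherever $x$ is integral.

By induction, $z^{A(z),\rho_{t-1}}\in Q_{t-1}$. Applying Lemma 2 to this point gives
$$\rho_{t-1}\sum_{v\notin A}w_vz_v\le\beta'+\frac{\Delta\beta'}{k+1}.$$
Averaging over $z$ shows that $x^{A,\rho_t}$ satisfies the cut. Lemma 1 completes the proof. □

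Thus, separation over LAS$_r(G)$ handles all SCF inequalities of order below $r$, and all the others up to a factor $1+1/r$.

Both guarantees have the right order of magnitude for this hierarchy. By Grigoriev's lower bound for the parity principle [18], the line graph of $K_{2k+1}$ has a point with $x(V)=k+1/2$ at a level $\Omega(k)$. This point violates a blossom inequality of order $k$.

### 3.3 Packing programs

When the constraints are listed explicitly, linear programming is enough.

**Theorem 3** *Fix $d,t\ge1$ and $\epsilon>0$. Given $P=\{x\in[0,1]^n:Mx\le b\}$, with $M$ and $b$ non-negative and rational, one can construct in polynomial time a linear extended formulation of a polytope $X$ with*
$$P_I\subseteq X\subseteq(1+\epsilon)\,\mathcal C_d^t(P).$$

PROOF. Include the bounds $x_j\le1$ among the $m$ rows. Choose a rational $\delta\in(0,1)$ with $(1+(\Delta+1)\delta)^t\le1+\epsilon$. Put
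$$K=\lceil(1+\Delta)^t/\delta\rceil,\qquad \ell=\lceil2K\ln K\rceil,\qquad\rho_s=(1+(\Delta+1)\delta)^{-s}.$$

*The formulation.* Call $A\subseteq N$ *feasible* if its incidence vector is in $P$. For feasible $A$, let $b_i(A)=b_i-\sum_{j\in A}M_{ij}$, and let $N(A)$ be the set of $j\notin A$ with $A\cup\{j\}$ feasible. For a set $I$ of rows, define
$$H_I(A)=\{j\in N(A):\ M_{ij}>b_i(A)/(2K)\text{ for some }i\in I\}.$$
A feasible superset of $A$ contains at most $2K|I|$ elements of $H_I(A)$.

Let $X_0(A)$ consist of the points of $P$ that are 1 on $A$ and 0 outside $A\cup N(A)$. For $s\ge1$, let
$$X_s(A)=\bigcap_{|I|\le\ell}\operatorname{conv}\bigcup_B\big\{x\in X_{s-1}(A\cup B):\ x_j=0\text{ for }j\in H_I(A)\setminus B\big\},$$
where $B$ ranges over the subsets of $H_I(A)$ with $A\cup B$ feasible.

Taking $I=\emptyset$ shows that $X_s(A)\subseteq X_0(A)$. By induction, $X_s(A)$ contains all 0-1 points of $X_0(A)$. Each step involves at most $(m+1)^\ell(n+1)^{2K\ell}$ pairs $(I,B)$. Balas' formulation for unions of polytopes [3] therefore describes $X=X_t(\emptyset)$ in polynomial size.

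*A crude bound.* Let $w^Ty\le\beta$ be a $d$-cut for $\mathcal C_d^{s-1}(P)$ with $w\ge0$, and put $\beta'=\beta-w(A)\ge0$. Validity gives $w_j\le\beta'$ for $j\in N(A)$. We claim that every $y\in X_0(A)$ satisfies
$$\sum_{j\notin A}w_jy_j\le(1+\Delta)^s\beta'. \tag{5}$$
Indeed, with $\rho=(1+\Delta)^{1-s}$, we have $y^{A,\rho}\in\mathcal C_d^{s-1}(P)$. This is trivial for $s=1$, and otherwise follows from Lemma 1 and (5) for $s-1$. Lemma 2, applied to $y^{A,\rho}$, gives (5).

*The refined bound.* We show by induction on $s\le t$ that $x^{A,\rho_s}\in\mathcal C_d^s(P)$ for all feasible $A$ and all $x\in X_s(A)$. The case $s=0$ is trivial. Take a cut as above, and let $L=\{j\in N(A):w_j>\delta\beta'\}$. We first find a set $I$ of at most $\ell$ rows such that $L'=L\setminus H_I(A)$ satisfies
$$\sum_{j\in L'}w_jx_j\le\delta\beta'. \tag{6}$$

We may assume $L\ne\emptyset$, so that $\beta'>0$. By (5), $y(L)\le K$ on $X_0(A)$. Rows with $b_i(A)=0$ vanish on $N(A)$ and can be ignored. LP duality gives multipliers $u\ge0$ with
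$$\sum_iu_i\le K,\qquad\sum_iu_iM_{ij}/b_i(A)\ge1\quad(j\in L).$$
Each ratio $M_{ij}/b_i(A)$ is at most 1. For each $j\in L$, the rows whose ratio exceeds $1/(2K)$ must therefore have total multiplier at least $1/2$.

Draw $\ell$ rows independently, with probabilities proportional to $u$. Each $j\in L$ remains in $L'$ with probability at most $e^{-\ell/(2K)}\le1/K$. By (5), some outcome satisfies (6).

Use this $I$ to write $x$ as a convex combination of points $z\in X_{s-1}(A\cup B)$ that vanish on $H_I(A)\setminus B$. By induction, $z^{A\cup B,\rho_{s-1}}\in\mathcal C_d^{s-1}(P)$. This remains true after setting the coordinates in $L'$ to zero, and all fractional coordinates then lie in $N(A)\setminus L$. By Lemma 2,
$$\rho_{s-1}\sum_{j\notin A\cup L'}w_jz_j\le(1+\Delta\delta)\beta'.$$
Averaging and using (6) gives $\rho_s\sum_{j\notin A}w_jx_j\le\beta'$, as required. □

### 3.4 Covering programs

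A cover may contain many variables with large cut coefficients, so these variables can no longer be enumerated. Instead, we show that they can either be discarded, or be fixed at 1 one at a time with constant probability.

**Theorem 4** *Fix $d,t\ge1$ and a rational $\epsilon\in(0,1]$. Let $P=\{x\in[0,1]^n:Mx\ge b\}$ be non-empty, with $M$ and $b$ non-negative and rational. Given $P$ and a rational $x\in[0,1]^n$, one can in polynomial time either find a valid inequality for $P_I$ violated by $x$, or correctly assert that*
$$\min\{\mathbf 1,(1+\epsilon)x\}\in\mathcal C_d^t(P),$$
*where the minimum is taken coordinatewise. Moreover, given $c\in\mathbb Z^n_+$, one can compute in polynomial time a number $v$ with*
$$\frac1{1+\epsilon}\min_{y\in\mathcal C_d^t(P)}c^Ty\ \le\ v\ \le\ \min_{y\in P_I}c^Ty.$$

We borrow two devices from Carr *et al.* [8]: treating variables close to 1 as fixed, and running the ellipsoid method with an incomplete separation routine.

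A *test* is a polynomial-time algorithm that either accepts a rational point of the cube, or returns a violated inequality that is valid for $P_I$. The size of this inequality must be polynomial in the size of $(M,b)$ alone.

**Lemma 4** *Suppose we have a test, a rational point $x$, and polynomially many faces $F_i$ of $P$, obtained by fixing variables, that cover the 0-1 points of $P$. In polynomial time, we can either return an inequality as required of a test, or write $x$ as a convex combination of accepted points lying in these faces.*

PROOF. Apply the ellipsoid method [19, Chapter 6] to the system
$$y^i\in\lambda_iF_i,\qquad\lambda\ge0,\qquad\sum_i\lambda_i=1,\qquad\sum_iy^i=x.$$
Whenever the current point satisfies this system, run the test on each $y^i/\lambda_i$ with $\lambda_i>0$. If all are accepted, stop. Otherwise, homogenise a returned inequality and use it as a cut.

If we never stop in this way, the method finds polynomially many cuts that make the system infeasible. Intersect each face with its cuts, and let $R$ be the convex hull of the results. Then $P_I\subseteq R$ and $x\notin R$. The vertices of $R$ have size polynomial in that of $(M,b)$, and we can optimise over $R$. We can thus find a violated facet or equation of $R$ of the required size. □

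PROOF OF THEOREM 4. Put $\gamma_t=\epsilon$ and $K_t=1$. For $s=t,\dots,1$, put
$$\gamma_{s-1}=\gamma_s/16,\qquad K_{s-1}=(K_s+\Delta)/\gamma_{s-1}.$$
Let $h=\lceil4K_0/\gamma_0\rceil$.

*The tests.* Test 0 accepts exactly the points of $P$. Given $x$, test $r+1$ first runs test $r$. It then sets $U=\{j:(1+\gamma_0)x_j\ge1\}$, and applies Lemma 4, with test $r$, to each of the following families of faces.

- For each variable $j$, take the two faces $y_j=0$ and $y_j=1$.
- For each row $i$ with $D=b_i-\sum_{j\in U}M_{ij}>0$, let $H=\{j\notin U:M_{ij}\ge D/h\}$. Take one face for each $B\subseteq H$ with $|B|\le h$. It fixes $B$ at 1 and, if $|B|<h$, also fixes $H\setminus B$ at 0.

The point is accepted if no inequality is found. For fixed $r$, the running time is polynomial. Let $X_r$ be the set of points accepted by test $r$, so that $X_{r+1}\subseteq X_r$.

Write $x[Z,\gamma]$ for the point that is 0 on $Z$ and $\min\{1,(1+\gamma)x_j\}$ elsewhere. We view convex combinations as random points with finite support.

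*Claim.* For $s=0,\dots,t$, there is a constant $\ell_s$ with the following property. If $r\ge\ell_s$, $x\in X_r$ and $x(Z)\le K_s$, then at least one of these holds:

(a) $x$ is the mean of a random point of $X_{r-\ell_s}$ that has a 1 in $Z$ with probability at least $\gamma_s/4$;

(b) $x[Z,\gamma_s]\in\mathcal C_d^s(P)$.

*The case $s=0$.* Take $\ell_0=1$, and suppose that (a) fails. The single-variable families show that $Z\cap U=\emptyset$. Rows with $D\le0$ are therefore satisfied by $x[Z,\gamma_0]$.

For a row with $D>0$, let $y$ be the random point supplied by its family, and $B$ the corresponding set. With probability at least $1-\gamma_0/4$, the set $B$ avoids $Z$. In that event,
$$\sum_{j\notin U\cup(Z\cap H)}M_{ij}y_j\ge D.$$
This follows from the definition of $H$ if $|B|=h$, and from $y\in P$ otherwise.

Take expectations. The variables in $Z\setminus H$ contribute at most $K_0D/h\le\gamma_0D/4$, and so
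$$\sum_{j\notin U\cup Z}M_{ij}x_j\ge(1-\gamma_0/2)D\ge D/(1+\gamma_0).$$
Hence (b) holds.

*The inductive step.* Write $\gamma=\gamma_s$, $\eta=\gamma_{s-1}$ and $\delta=\eta/\Delta$. Put $T=\lceil4\lceil1/\delta\rceil/\eta^2\rceil$ and $\ell_s=T\ell_{s-1}$. Suppose that (a) fails.

Let $w^Ty\ge\beta$ be a $d$-cut for $\mathcal C_d^{s-1}(P)$ with $w\ge0$, and write $W(y)=\sum_{j\notin Z}w_jy_j$. It is enough to prove $(1+\gamma)W(x)\ge\beta$ for all such cuts. Indeed, substituting 1 for the coordinates that are truncated in $x[Z,\gamma]$ yields another such cut. We may assume that $\beta=1$.

Let $L=\{j\notin Z:w_j>\delta\}$. We run a random process starting at $y=x$, which stops as soon as one of the following holds:

(i) $W(y)\ge1-2\eta$;

(ii) $y$ has a 1 in $Z$;

(iii) $y(Z)>K_s/\eta$.

Suppose that none holds, and put $Z'=Z\cup\{j\in L:y_j<1\}$. We have $y(L)<1/\delta$, and hence $y(Z')\le K_{s-1}$. The point $y[Z',\eta]$ is integral on $Z\cup L$. If it lay in $\mathcal C_d^{s-1}(P)$, Lemma 2 would give $(1+\eta)W(y)\ge1-\eta$, which implies (i).

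So alternative (a) for $s-1$ applies to $y$ and $Z'$. We replace $y$ with the random point that it supplies. With probability at least $\eta/4$, this step creates a new 1 in $Z\cup L$.

The steps preserve the mean, so a coordinate equal to 1 stays at 1. Thus at most $\lceil1/\delta\rceil$ steps create a new 1 in $Z\cup L$, and the expected number of steps is at most $4\lceil1/\delta\rceil/\eta$.

Cut the process off after $T$ steps. The final point lies in $X_{r-\ell_s}$ and has mean $x$. By Markov's inequality, the process is cut off with probability at most $\eta$, and ends in (iii) with probability at most $\eta$. It ends in (ii) with probability below $\gamma/4$, since (a) fails. Therefore
$$W(x)\ge(1-\gamma/4-2\eta)(1-2\eta)\ge1-\gamma/2\ge1/(1+\gamma).$$
This proves the claim.

*Conclusion.* With $s=t$ and $Z=\emptyset$, alternative (a) is impossible. So test $\ell_t$ is the desired algorithm.

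For an integer $v$, the ellipsoid method with this test either finds an accepted point with $c^Tx\le v$, or proves that $P_I$ has no point of cost at most $v$. Binary search on $[-1,c(N)]$ yields a value $v$ for which the first outcome occurs, while the second occurs for $v-1$. This $v$ satisfies both bounds. □

For set covering problems, the ellipsoid method can be avoided. Take $X_0=P$ and, as in [16], let $X_{r+1}$ be the intersection, over the row supports $R$, of the sets $\operatorname{conv}\bigcup_{j\in R}\{x\in X_r:x_j=1\}$. If (a) fails for $s=0$, then $x(R\setminus Z)\ge1-\gamma_0/4$ for all $R$, which gives (b). The inductive step is unchanged, and we obtain a linear formulation of polynomial size.

## 4 Negative Results

### 4.1 Hardness

It is natural to hope for a tractable relaxation that implies all clique-family inequalities exactly. We rule this out under the low-noise *learning parity with noise* (LPN) assumption, used by Alekhnovich [1] for public-key encryption.

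**Assumption (LPN).** There is a constant $\theta\in(1/2,1)$ for which the following holds over $\mathbb F_2$. Let $H$ be a uniformly random $k\times m$ matrix, with $m/3\le k\le2m/3$, and let $s$ be uniformly random. Let $e$ have independent entries, each equal to 1 with probability $m^{-\theta}$. Then no randomised polynomial-time algorithm distinguishes $(H,sH+e)$ from a uniformly random pair with non-negligible advantage.

Two consequences are standard. By passing to the dual code, $(H,He)$ is also indistinguishable from uniform. By a hybrid argument, so are polynomially many independent samples $sH+e$ with the same $H$.

Our proof uses many short parity contradictions as a certificate, an idea from [15]. Del Pia [12] gives a related barrier, based on lattice problems, for polytopes of Chvátal rank one.

Let BL$(G)$ be the set of points of QSTAB$(G)$ that satisfy all blossom inequalities. It contains the split closure.

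**Theorem 5** *Assume LPN. No randomised algorithm, with running time polynomial in the input size and $1/\epsilon$, computes a number $U$ with*
$$\max_{x\in\mathrm{STAB}(G)}w^Tx\ \le\ U\ \le\ (1+\epsilon)\max_{x\in\mathrm{BL}(G)}w^Tx.$$
*This holds even for graphs of maximum degree at most 5 with polynomially bounded non-negative integer weights.*

PROOF. *The graph.* Given a $k\times m$ system $He=u$ over $\mathbb F_2$, put $e_{0j}=e_j$ and rewrite the system, with auxiliary variables, as
$$e_{ij}=e_{i-1,j},\qquad s_{ij}=s_{i,j-1}+H_{ij}e_{ij},\qquad s_{im}=s_{i0}+u_i,$$
for $1\le i\le k$ and $1\le j\le m$. Each equation has two or three variables, and each variable occurs in at most three equations. By negating a variable where necessary, but never an $e_{0j}$, write each equation as "an odd number of these literals is true".

The graph has a vertex for each literal. Its edges are those of the following *basic cliques*:

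- the two literals of each variable;
- the two literals of each equation with two variables;
- for each equation with three literals $a,b,c$, the sets $\{a,t_b,t_c\}$, $\{b,t_a,t_c\}$ and $\{c,t_a,t_b\}$, where $t_a,t_b,t_c$ are new vertices.

The maximum degree is at most 5. Write $x_j$ for the coordinate of the positive literal $e_{0j}$, and define
$$\sigma(x)=\sum_{C\text{ basic}}\big(1-x(C)\big),\qquad\Phi(x)=m\,\sigma(x)+\sum_{j=1}^m x_j.$$
If there are $\nu$ basic cliques, then $\Phi(x)=m\nu-w^Tx$ for a non-negative integer vector $w$. With $\epsilon=1/(m\nu)$, the supposed algorithm yields a number $\Lambda=m\nu-U$ with
$$\min_{\mathrm{BL}(G)}\Phi-1\ \le\ \Lambda\ \le\ \min_{\mathrm{STAB}(G)}\Phi.$$

A solution $e$ gives a stable set meeting every basic clique: take the true literals, together with $t_a$ whenever $a$ is the only true literal of an equation with three literals. Hence $\Lambda$ is at most the number of ones in $e$.

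*The blossoms.* Let $y\in\mathbb F_2^k$ satisfy $yu=1$, and let $J$ be the support of $yH$. We claim that, for $m\ge4$,
$$\sigma(x)+x(J)\ge1\qquad\text{for all }x\in\mathrm{BL}(G). \tag{7}$$

Let $Y$ contain the $m+1$ equations involving the variables $s_{ij}$ for each $i$ with $y_i=1$. Add the equations $e_{ij}=e_{i-1,j}$ for which $\sum_{i'\ge i}y_{i'}H_{i'j}$ is odd. The variables $e_{0j}$ with $j\in J$ occur once in $Y$, and all others occur twice or not at all. The sum of the equations in $Y$ is $\sum_{j\in J}e_{0j}=1$. So $|Y|$ plus the number of negations in $Y$ is odd.

Take the basic cliques of the equations in $Y$, and those of the variables that occur in $Y$ with both signs. Their number $p$ is odd and at least 5. The positive literals indexed by $J$ are covered once. Every other vertex is covered twice or not at all.

Let $W$ be the set of vertices covered twice. Extending the cliques to maximal ones can only strengthen the blossom inequality, so $2x(W)\le p-1$. The slacks of our $p$ cliques sum to $p-2x(W)-x(J)\ge1-x(J)$, which proves (7).

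*The distinguisher.* Put $\ell=\lceil\sqrt m\rceil$ and $k=\lfloor m/2\rfloor+\ell$. Accept $(H,u)$ if $\Lambda\le2m^{1-\theta}$. If $H$ is uniform and $u=He$, we accept with probability $1-o(1)$. By LPN, the same is true when $H$ and $u$ are both uniform.

By LPN again, it remains true for uniform $u$ and the following $H$. Its first $\lfloor m/2\rfloor$ rows form a uniform matrix $H_0$. Its last $\ell$ rows are independent samples $s^iH_0+e^i$.

In this last case $e^i=y^iH$, for linearly independent vectors $y^1,\dots,y^\ell$. With probability $1-o(1)$, at least $\ell/3$ of them have $y^iu=1$. Fix an integer $c>1/(\theta-1/2)$. Since $m(\ell m^{-\theta})^c\to0$, with probability $1-o(1)$ no coordinate lies in the supports of $c$ of the $e^i$.

Now let $x\in\mathrm{BL}(G)$. If $\sigma(x)\ge1/2$, then $\Phi(x)\ge m/2$. Otherwise, summing (7) over the $y^i$ with $y^iu=1$ gives $\Phi(x)\ge\ell/(6c)$. Both values exceed $2m^{1-\theta}+1$ for large $m$. We therefore reject with probability $1-o(1)$, a contradiction. □

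### 4.2 Examples

The first example shows that our results do not follow from those for CG cuts.

**Example 1:** For even $n$, let $P$ consist of the points of $[0,1]^{n+1}$ with $nx_0+x(N)\le3n/2$. Splitting on $x_0$ gives the cut $(n/2)x_0+x(N)\le n$. The point $(1/2,1,\dots,1)\in P$ violates it by a factor $5/4$.

Consider a CG cut in any round. As in Lemma 1, we may assume that its coefficients are non-negative. If it involves at most $n/2$ of $x_1,\dots,x_n$, it holds on the whole cube. Otherwise, its right-hand side is at least $n/2$, and rounding changes it by a factor of at most $1+2/n$. Hence the $t$th CG closure contains $(1+2/n)^{-t}P$. Reducing the factor $5/4$ to $6/5$ takes $\Omega(n)$ rounds. □

The second example disproves the conjecture on knits.

**Example 2:** Take a 5-hole on $V_1$ and a 7-hole on $V_2$, and add all edges between them. This graph is a knit, and $3x(V_1)+2x(V_2)\le6$ defines a facet of its stable set polytope [9].

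If this were an SCF inequality of order $k$, we would have $g_v=k/2$ on $V_1$ and $g_v=k/3$ on $V_2$. The point that is $1/2$ on one hole and 0 on the other lies in QSTAB$(G)$ and violates the inequality. Applying (4) to both such points gives
$$\tfrac52\lceil k/2\rceil<k+1,\qquad\tfrac72\lceil k/3\rceil<k+1.$$
The first condition forces $k=2$, and then the second fails. □

Theorem 2 shows that further rounds are unlikely to repair the conjecture.

**Proposition 1** *Unless P = NP, there are no constants $d$ and $t$ such that STAB$(G)=\mathcal C_d^t(\mathrm{QSTAB}(G))$ for every knit $G$.*

PROOF. Let $G_0$ be a cubic graph on $n$ vertices. Replace each vertex with a path on five vertices, attaching its three edges to the first, third and fifth. Then subdivide each original edge twice.

The resulting graph $G$ is a knit, with the subdividing vertices forming one part. Indeed, both parts induce disjoint unions of paths, and the edges between them form a matching. (If empty intervals are not allowed, add pendant vertices of weight zero.)

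Each path replacement raises the stability number $\alpha$ by 2, and each double subdivision raises it by 1. So $\alpha(G)=\alpha(G_0)+7n/2\le15\,\alpha(G_0)$. If $d$ and $t$ existed, Theorem 2 would let us approximate $\alpha(G_0)$ within any fixed factor above 1 in polynomial time. This is NP-hard [2]. □

## 5 Some Open Questions

We close with three questions. First, the exponents in our running times grow as $\epsilon$ decreases. Theorem 5 does not exclude a running time of the form $f(\epsilon)\,n^{O(1)}$. Can this be achieved, at least for the SCF inequalities?

Second, can the algorithm in Theorem 4 be replaced by a linear formulation of polynomial size, as it can for set covering?

Third, Theorem 2 gives an approximation scheme for the weighted stability number of all graphs for which clique, SCF and non-negativity inequalities describe STAB$(G)$. Theorem 5 says nothing about this class. Is there an exact polynomial-time algorithm for it? Such an algorithm would cover both perfect graphs and quasi-line graphs.
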